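# Nearly optimal strategies for bandit problems with controlled arms of bounded depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a multiarmed bandit whose arms are known finite controlled Markov chains with costs in $[0,1]$, each absorbed after at most $H$ plays. For fixed $H$ and $\varepsilon$, a strategy that is optimal up to an additive error $\varepsilon$ is constructed in polynomial time. The criterion may be the average cost, the discounted cost, or the average cost with inspection fees. On each arm the strategy uses a set of control functions whose size does not depend on the number of states or arms. For small fixed $\varepsilon$, the size required in the worst case is a tower of exponentials of height $(2+o(1))H$. For small fixed $\varepsilon$ and under the exponential time hypothesis, the optimal cost can be approximated in polynomial time up to depth $(\frac12+o(1))\log^*L$ and no further, where $L$ is the length of the input.

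*2020 Mathematics Subject Classification*: 90C40, 93E20, 68W25, 68Q17.
*Key words and phrases*: multiarmed bandit, superprocess, average cost, $\varepsilon$-optimal control functions, approximation scheme, Pandora's box.

## 1. Introduction

This paper deals with the bandit problem with $N$ controlled arms, also called a superprocess, when the arms are not ergodic. Each arm is a controlled Markov chain with a finite state space, a given initial state and known transition probabilities $P_v(x,\cdot)$, where $v$ ranges over a finite set $U$.

At time $t$ the player, who sees the states of all arms, picks an arm and a control $v_t$. He pays $c(x_t,v_t)\in[0,1]$, where $x_t$ is the state of that arm, and only that arm moves. Strategies may be randomized and may depend on the history. A *control function* of an arm is a map $u$ from its states to $U$. A strategy *uses only* a set $\vartheta$ of control functions on an arm if every control applied in a state $x$ of that arm equals $u(x)$ for some $u\in\vartheta$.

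A state $x$ is *absorbing* if it cannot be left and its cost $c(x)$ does not depend on the control. We assume throughout that the arms have *depth* at most $H$, where $H\ge1$:

$$\text{from any state and under any controls, an arm is absorbed after at most } H \text{ plays.}\tag{1.1}$$

The functional to be minimized is one of

$$J=E\limsup_{t\to\infty}t^{-1}\sum_{i=0}^{t-1}c(x_i,v_i),\qquad J_\beta=(1-\beta)E\sum_{t\ge0}\beta^tc(x_t,v_t),\qquad J_f=J+E\sum_{t\ge0}f(x_t,v_t).\tag{1.2}$$

Here $0<\beta<1$, and the fee $f\ge0$ vanishes at absorbing states. Under $J_f$ the player may also rest, at cost $1$ per unit time. We write $\lambda$ for the optimal cost and call a strategy *$\varepsilon$-optimal* if its cost is at most $\lambda+\varepsilon$. In statements about algorithms the data are explicit tables of rational numbers, of total length $L$.

Superprocesses with the criterion $J$ were studied by Drabik [7]. She assumed that the arms are uniformly ergodic and that a finite set of $r(\varepsilon)$ nearly optimal control functions is available, and she obtained nearly selfoptimizing strategies for unknown dynamics. For known dynamics, an ergodic arm amounts to one absorbing state carrying its optimal average cost, so the arms do not interact. Once decisions are irreversible, the right control for one arm depends on what has been learned from the others. We ask whether a bounded set of control functions still suffices, and whether a nearly optimal strategy can be found.

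Uncontrolled discounted arms are handled by the Gittins index [11]. For controlled arms an index rule is optimal under a restrictive condition of Whittle ([17], see also [12]). For selection problems with general acyclic arms, the fractions $1/2$ and $1-1/e$ of the optimal reward are attained in [3] and [4], and several inspection models are treated within constant factors in [5]. Approximation schemes are known for a class of problems in which each item is used once [9], and for Pandora's problem with nonobligatory inspection ([2], [8]), where $H=1$. We know of no scheme for general arms of any fixed depth $H\ge2$. The guarantees just quoted are multiplicative, while ours are additive, as in [7].

Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. Let $\log^*x$ be the least $n$ with $\mathrm{tow}(n)\ge x$. The letter $C$ denotes absolute constants. Under (1.1) we prove the following.

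* For each criterion in (1.2), an $\varepsilon$-optimal strategy can be computed in time $TL^C$, where $T=\mathrm{tow}(2H+\log^*(H/\varepsilon)+C)$. It uses at most $T$ control functions on each arm, and these do not depend on the other arms (Theorem 3.1).
* For $J$ and a small fixed $\varepsilon$, more than $\mathrm{tow}(2H-8)$ control functions may be necessary, even with two arms (Theorem 4.1).
* Under the exponential time hypothesis, for $J$ and a small fixed $\varepsilon$, no polynomial algorithm approximates $\lambda$ at depth $\frac12\log^*L+6$ (Theorem 5.1).

In the two lower bounds the control set grows with the instance.

The paper has five sections. In Section 2 the total activity of the arms is bounded. Section 3 contains the construction of the strategy. Grouping many events of small probability goes back to [14] and [9], and Lemma 3.2 makes it possible when plays of different arms are interleaved. Sections 4 and 5 contain the lower bounds. They use an authentication protocol of Naor, Segev and Smith [15] and a block game in the style of Aaronson, Impagliazzo and Moshkovitz [1].

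We first bring the three criteria to a common form. A *system* $S$ has finitely many states, each with a *height* in $\{0,\dots,H\}$. A state $z$ of height $0$ has a *prize* $\rho(z)\in[0,1]$. A state $x$ of positive height has a finite, possibly empty, list of *moves*. A move is a nonnegative vector

$$m=(m_f,\,m_\dagger,\,(m_z)_z),\qquad m_\dagger+\sum_zm_z\le1,$$

where $z$ runs over the states lower than $x$. Making the move costs the fee $m_f$, and has one of three kinds of outcome:

* with probability $m_z$, the state $x$ is replaced by $z$;
* with probability $m_\dagger$, the whole game ends with prize $0$ (the outcome $\dagger$);
* otherwise $x$ disappears (a *blank*).

The $N$ arms start independently, each in a random state or blank. The system also has a *floor* $y\in[0,1]$. The player may stop at any time, and then receives the largest of $y$ and the prizes present. His *payoff* is the expected prize less the expected fees, and $V(S)$ is the optimal payoff.

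**LEMMA 1.1.** *For each criterion in* (1.2) *one can construct in polynomial time a system $S$, with floor $0$ and nonrandom initial states, such that $\lambda=1-V(S)$. Its moves correspond to controls, and a strategy for $S$ with payoff $w$ yields a bandit strategy with cost at most $1-w$.*

Proof. The height of $x$ is the largest possible number of plays before absorption. An absorbing state has prize $1-c(x)$.

For $J_f$, and for $J$ with $f=0$, the control $v$ gives the move $(f(x,v),0,P_v(x,\cdot))$. At most $NH$ plays take place in nonabsorbing states. The other plays change nothing and reveal nothing. Deleting them turns a nonrandomized bandit strategy into a strategy for $S$, and the average cost is at least one minus the best prize. Hence $\lambda\ge1-V(S)$.

The number $1-J_\beta$ is the probability of winning when each play ends the game in a win with probability $(1-\beta)(1-c)$ and in a loss with probability $(1-\beta)c$. Represent a win by an extra state of prize $1$ and a loss by $\dagger$, and multiply $P_v$ by $\beta$. There is an optimal stationary strategy. Once it plays an absorbed arm it does so forever, and it then wins with probability equal to that arm's prize. Again $\lambda\ge1-V(S)$.

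Conversely, follow a strategy for $S$. For $J_\beta$, follow it along the branch on which neither a win nor a loss occurs. When it stops, play the best absorbed arm forever. If there is none, rest (for $J_f$) or play the first arm with any fixed control function. ■

**EXAMPLE 1.** One of $N$ machines is to be chosen for permanent use. Each is examined in at most $H$ paid stages, and the test made at a stage may depend on all earlier results. When the examination of a machine is closed, it is absorbed, with cost equal to its conditional expected running cost. The criterion is $J_f$. This is Pandora's problem with multistage inspection [5]. Nonobligatory inspection is the case $H=1$ with two controls.

## 2. Reduction to a system with bounded load

We call $S'$ an *$\alpha$-model* of $S$ if $V(S')\ge V(S)-\alpha$ and every strategy for $S'$ can be imitated in $S$ with a loss of payoff at most $\alpha$. Errors add under composition.

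In all our imitations the player runs a *virtual* play of the given strategy, and reports to it outcomes that have the correct conditional law. He may *give up*, which means stopping. Prizes lie in $[0,1]$ and fees are nonnegative. So if the real prize equals the virtual one unless he gives up, then

$$\text{loss}\le P(\text{giving up})+E(\text{real fees}-\text{virtual fees, until he stops}).\tag{2.1}$$

Let $A_h(x)$ be the maximum, over plays of a single arm from $x$, of the expected fees plus the probability that $\dagger$ or a state of height at most $h$ occurs, $x$ itself included. Thus $A_h\ge1$ at heights at most $h$, and at greater heights

$$A_h(x)=\max\Big\{0,\ \max_m\Big(m_f+m_\dagger+\sum_zm_zA_h(z)\Big)\Big\}.\tag{2.2}$$

The *load* $W_h$ is the sum over the arms of the expectation of $A_h$ at the initial state, a blank counting as $0$.

We use the retirement values of Whittle [17]. For $y\ge0$ put $g_y(z)=(\rho(z)-y)^+$ at height $0$, and at positive heights put

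$$Q_y(m)=-m_f-ym_\dagger+\sum_zm_zg_y(z),\qquad g_y(x)=\max\{0,\max_mQ_y(m)\}.$$

Then $g_y(x)$ is the maximum, over plays of a single arm, of the expectation of

$$(\text{prize}-y)^+-y\chi_\dagger-\text{fees}.\tag{2.3}$$

**LEMMA 2.1.** *In a system with floor $y$, deleting all moves with $Q_y(m)\le0$ does not change the optimal payoff.*

Proof. Let $V(\Gamma)\ge y$ be the optimal payoff from a multiset $\Gamma$ of states. We show by induction on the sum of the heights that

$$V(\Gamma+x)\le V(\Gamma)+g_y(x).$$

If the player stops, the bound is clear. If he moves in $\Gamma$, it follows from the induction hypothesis. A move $m$ at $x$ yields at most

$$-m_f+(1-m_\dagger)V(\Gamma)+\sum_zm_zg_y(z)\le V(\Gamma)+Q_y(m),\tag{2.4}$$

which completes the induction.

Let $V'$ be the optimal payoff after the deletion. We prove $V'=V$ by the same induction. The only nontrivial case is that in which the optimal move at $\Gamma+x$ is a deleted move of $x$. Then (2.4) gives $V(\Gamma+x)\le V(\Gamma)=V'(\Gamma)\le V'(\Gamma+x)$. ■

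**PROPOSITION 2.1.** *Let $S$ be as in Lemma* 1.1 *and let $k\ge2$ be an integer. Then $S$ has a $(4/k)$-model $S_0$ with at most $k$ states of height $0$, all fees at most $1$, and $W_0\le(k+2)^{H+3}$.*

Proof. Round the prizes down to multiples of $1/k$, and identify states of height $0$ with equal prizes. This lowers the optimal payoff by at most $1/k$.

Let $G(y)$ be the sum of $g_y$ over the initial states, so that $G(1)=0$. Let $y_0$ be the least multiple of $1/k$ in $[0,1]$ with $G(y_0)\le k(k+1)$, and put $y_1=y_0+1/k$. To obtain $S_0$, raise the floor to $\min(y_1,1)$, turn the prizes not exceeding $y_1$ into blanks, and delete the moves with $Q_{y_1}(m)\le0$. Then $V(S_0)\ge V(S)-1/k$, by Lemma 2.1 if $y_1\le1$ and trivially otherwise.

*Imitation.* If $y_0=0$, ignoring the floor costs at most $1/k$. Otherwise let $y'=y_0-1/k$. Since $G(y')>k(k+1)$ and $g_{y'}\le1$, there are $k$ disjoint groups of arms, each with a sum of $g_{y'}$ at least $k$. Set one group aside, chosen uniformly at random. Follow the given strategy, simulating the arms of this group by coin tosses.

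The virtual play is independent of the choice of the group. So the arm whose prize it takes lies in that group with probability at most $1/k$, and in that case we give up. If a simulated $\dagger$ occurs, we stop.

If the virtual play takes the floor, we really play the arms of the group, one after another, each optimally for (2.3) with $y=y'$. We continue until $\dagger$ or a prize above $y'$ occurs. Each arm ends this phase with probability at least its value of $g_{y'}$. Hence the phase ends in this way with probability at least $1-e^{-k}$.

The payoff of the phase is at least $y'$ times that probability, plus the expectations of the terms (2.3), which are nonnegative. It is therefore at least $y'-e^{-k}\ge y_1-3/k$. The total loss is at most $4/k$.

*Load.* Write $g=g_{y_0}$, computed before the deletion. A remaining state of height $0$ has $g\ge1/k$, so $A_0\le kg$ there.

Let $m$ be a remaining move at $x$. Make this move and continue optimally for $y_1$. Let $p$ be the probability of a prize above $y_1$, and $p_\dagger$ that of $\dagger$. Since $Q_{y_1}(m)>0$, the expected fees are at most $p$. Evaluating (2.3) for the same play at $y_0$ gives $g(x)\ge(p+p_\dagger)/k$. Hence

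$$m_f+m_\dagger\le p+p_\dagger\le\min\{1,kg(x)\},\qquad \sum_zm_zg(z)\le g(x)+m_f+m_\dagger\le(k+1)g(x).$$

By (2.2) and induction, $A_0\le(k+2)^{h+1}g$ at height $h$. Thus $W_0\le(k+2)^{H+1}G(y_0)\le(k+2)^{H+3}$. ■

## 3. Construction of an $\varepsilon$-optimal strategy with randomization

We now reduce the number of states, one height at a time. Let $X\ge64$ be a power of $2$. A system is *$(h,X)$-reduced* if its fees are at most $1$, it has at most $X$ states of height at most $h$, and $W_h\le X$. Fix such a system $S$ with $h<H$.

**A. Rounding.** Let $x$ have height $h+1$. If it has no nonzero move, turn it into a blank. Otherwise its *size* $s(x)$ is the least number $2^i$, $i\in\mathbb Z$, such that $\|m\|_1\le 2^i$ for all its moves $m$.

We have $s(x)\le2$, and $s(x)\le2A_h(x)$ by (2.2). Each arm visits height $h+1$ at most once. Hence (2.2) also gives

$$\sum_{j=1}^N\ \max E(\text{size of the state of height }h+1\text{ visited by arm }j)\le2X.\tag{3.1}$$

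Here the maximum is over plays of arm $j$ alone, and the size is $0$ if there is no visit. Under any strategy for the whole system, each arm follows a randomized play of that kind. So (3.1) bounds the expected total size of the states of height $h+1$ that occur.

For each move $m$ of $x$, round the coordinates of $m/s(x)$ down to multiples of $X^{-4}$. The set $\sigma$ of the resulting vectors is the *shape* of $x$. Replace $x$ by a state named $(s(x),\sigma)$, with moves $s(x)a$ for $a\in\sigma$, and identify states with the same name. Call the new system $S'$.

Every $a\in\sigma$ has $\|a\|_1\le1$. There are at most $(X^4+1)^{X+2}\le2^{X^2-3}$ possible vectors, and so at most

$$F=2^{2^{X^2-3}}$$

shapes.

**LEMMA 3.1.** *$S'$ is a $(1/X)$-model of $S$.*

Proof. To imitate a rounded move, use a fixed original move that rounds to it. To imitate an original move in $S'$, use its rounding. In both cases couple the outcomes maximally and give up if they differ.

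At a state of size $s$, the probability of disagreement plus the difference of the fees is at most $s(X+2)X^{-4}$. By (2.1) and (3.1), the loss in either direction is at most $2X(X+2)X^{-4}\le1/X$. ■

**B. Removal of small sizes.** Put

$$b=\frac1{2FX},\qquad \eta=\frac{b^2}{128X^2}.$$

A state $(s,\sigma)$ of height $h+1$ with $s\le\eta$ is called a *ticket*. In every move and every initial law of $S'$, replace a probability $p$ of obtaining the ticket $(s,\sigma)$ by a probability $ps/\eta$ of obtaining $(\eta,\sigma)$. The state $(\eta,\sigma)$ has the moves $\eta a$, $a\in\sigma$. The probability left over goes to the blank. Call the new system $S''$. Expected sizes are preserved, so (3.1) remains true.

**LEMMA 3.2.** *Every strategy for either of $S'$, $S''$ can be imitated in the other with loss at most $1/X$.*

Proof. The same rule serves in both directions. The real and the virtual play will hold the same states other than tickets, possibly on different arms. For each shape $\sigma$, the real tickets of that shape are pooled in a *stock*. At the start we add to each stock fictitious tickets $(\eta,\sigma)$ of total size $b$. Their outcomes are simulated by coin tosses and cost nothing.

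1. *The virtual strategy moves at a state that is not a ticket.* Make the corresponding real move. Outcomes other than tickets and blanks have the same probabilities in both systems. If one of them occurs, report it. Otherwise report an outcome drawn from the virtual law conditioned on being a ticket or a blank. The initial states are treated in the same way, arm by arm.

2. *The virtual strategy makes the move $sa$ at a ticket $(s,\sigma)$.* If the stock of $\sigma$ has total size less than $2\eta$, there is a *shortage* and we give up. Otherwise list tickets from the stock, of sizes $s_1,\dots,s_n$, until their sum first reaches $2\eta$. The sum is then less than $3\eta$. Use them in turn, with the moves $s_ia$, until an outcome is not blank.

Let $\Lambda=a_\dagger+\sum_za_z\le1$. The expected size consumed among the first $i$ tickets is

$$e_i=\sum_{l\le i}s_l\prod_{l'<l}(1-s_{l'}\Lambda),\qquad\text{and}\qquad e_n\ge2\eta(1-2\eta)\ge\eta\ge s.$$

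Cut the list at the least $i$ with $e_i\ge s$. Use the $i$th ticket, if it is reached, only with probability $(s-e_{i-1})/(e_i-e_{i-1})$. Unused tickets stay in the stock.

The expected size consumed is now exactly $s$. At most one outcome is not blank, and fees and probabilities are proportional to size. Therefore $z$ occurs with probability $sa_z$, the outcome $\dagger$ occurs with probability $sa_\dagger$, and the expected fee is at most $sa_f$. Report the outcome, and give up if a fictitious ticket has produced anything but a blank.

In both steps the report has exactly the required law, and the expected real fee does not exceed the virtual fee. By (2.1) it remains to bound the probability of giving up. The fictitious tickets contribute at most $Fb=1/(2X)$.

To bound the probability of a shortage, treat the fictitious tickets as real and run the process until a shortage or the end of play. Put

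$$Z_\sigma=(\text{size of the stock of }\sigma)-(\text{total size of the virtual tickets of shape }\sigma)-b.$$

This process starts at $0$. In step 1 its increment is a difference of two variables in $[0,\eta]$ with the same conditional mean $\mu$. The increment is thus centred, with variance at most $2\eta\mu$. In step 2 the increment is $s$ minus a variable in $[0,3\eta]$ with mean $s$. It is centred, with variance at most $3\eta s$. So $Z_\sigma$ is a martingale.

The virtual play cannot consume more size than it creates. Hence (3.1) gives

$$\sum_\sigma EZ_\sigma^2\le5\eta\cdot2X$$

at the final time. A shortage implies $Z_\sigma<2\eta-b\le-b/2$ for some $\sigma$. By Kolmogorov's inequality its probability is at most $40\eta X/b^2\le1/(2X)$. ■

**COROLLARY 3.1.** *$S''$ is a $(2/X)$-model of $S$, and it is $(h+1,X')$-reduced with $X'=2^{2^{X^2}}$.*

Proof. The first assertion follows from Lemmas 3.1 and 3.2. Fees remain at most $1$.

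Rounding down does not increase $W_h$. By (2.2), $A_h(s,\sigma)$ is proportional to $s$, so step B does not change $W_h$. All sizes are now at least $\eta$, and (3.1) gives $W_{h+1}\le X+2X/\eta$.

There are at most $X+F(2+\log_2(1/\eta))$ states of height at most $h+1$. Since $1/\eta=512F^2X^4$, both bounds are at most $F^8=X'$. ■

**THEOREM 3.1.** *Assume* (1.1), *take any criterion in* (1.2), *and let $0<\varepsilon\le1$. Put*

$$T=\mathrm{tow}(2H+\log^*(H/\varepsilon)+C).$$

(a) *The optimal cost $\lambda$ can be computed within $\varepsilon$ in deterministic time $TL^C$.*

(b) *There is a randomized $\varepsilon$-optimal strategy whose construction and decisions take total time $TL^C$, given coins with rational biases. After at most $NH$ plays it settles on one arm or rests.*

(c) *On each arm this strategy uses only a set of at most $T$ control functions. The set depends on that arm, on $H$ and $\varepsilon$, and on the criterion, but not on the other arms.*

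Proof. Let $k=\lceil6/\varepsilon\rceil$. Let $X_0$ be the least power of $2$ not smaller than $(k+2)^{H+3}$, and put $X_{h+1}=2^{2^{X_h^2}}$. The numbers $Y_h=4X_h^2$ satisfy $Y_{h+1}\le2^{2^{Y_h}}$. Hence

$$X_H\le\mathrm{tow}(2H+\log^*Y_0)\le\mathrm{tow}(2H+\log^*(H/\varepsilon)+C).\tag{3.2}$$

Take $S$ from Lemma 1.1 and $S_0$ from Proposition 2.1. Applying Corollary 3.1 $H$ times gives an $(H,X_H)$-reduced system $S_H$. It is a $(4/k+4/X_0)$-model of $S$.

The system $S_H$ has at most $X_H$ states, each with at most $X_H$ moves. The expected number of its arms that do not start blank is at most $W_H\le X_H$. This number exceeds $X_H^2$ with probability at most $1/X_H$, and in that case we stop at once. In all other cases we play optimally, by dynamic programming over at most $(X_H^2+1)^{X_H}$ multisets.

Imitating this strategy in $S$, we fall short of $V(S)$ by at most $5/k+9/X_0\le\varepsilon$. Indeed, Proposition 2.1 loses $1/k$ in optimal payoff and $4/k$ in imitation. The $H$ stages lose $4/X_0$ in each direction, and the cutoff loses $1/X_H$.

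Let $\widehat V$ be the expectation of the optimal payoff from the initial multiset of $S_H$, counted as $0$ beyond the cutoff. The same estimates give $|\widehat V-V(S)|\le\varepsilon$. The law of the initial multiset, up to the cutoff, is computed by adding one arm at a time.

For the running time, put the data of $S$ over a common denominator. Each stage only adds numbers, rounds them to dyadic values and multiplies them by powers of $2$. It therefore increases their length by at most a bounded factor plus $O(\log X_H)$. Each of the $2H+1$ imitations handles at most $NH$ virtual moves, by arithmetic of size polynomial in $N$, $X_H$ and these lengths. With (3.2) and a larger $C$, this proves (a) and (b).

For (c), fix the number $y_0$ of Proposition 2.1. The constants in steps A and B depend only on $H$ and $k$. The name given to a state depends only on the part of its own arm below it. At a state $x$ of height $h+1$, the imitation of Lemma 3.1 uses one control for each vector in the shape of $x$, say the first suitable one. The imitations for lower heights pass that control on unchanged. The last phase in Proposition 2.1 needs at most one more control at $x$.

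There are $k+1$ possible values of $y_0$. So the controls used at $x$ lie in a list of length at most $(k+1)(X_H+1)$ that does not depend on the other arms. Pad the lists to equal length and let $u_i(x)$ be the $i$th entry. ■

## 4. Lower bound for the number of control functions

In this section and the next the criterion is $J$, and nonabsorbing states have cost $1$. By Lemma 1.1, the aim is to maximize the expected largest prize. Moves are free, so we may restrict attention to nonrandomized strategies that play every arm to the end.

An arm *enters* a value when the value is given by the control. It *draws* a value when the value is uniformly random. We represent the draws by independent variables attached in advance to the steps of the arms.

We describe a procedure that rewards two arms, called *sides* 1 and 2, for holding the same binary word of length $l_0$. Its first part is a form of the protocol in [15], which builds on [10]. The player takes the place of the adversary who carries the messages.

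Fix $q\ge128$. As long as $l_{i-1}>q$, put $l_i=6\lceil\log_2l_{i-1}\rceil$, so that $l_i\le l_{i-1}/2$. Let $n$ be the first index with $l_n\le q$. If $q<l\le12\,\mathrm{tow}(j)$, then $j\ge3$ and

$$6\lceil\log_2l\rceil\le24+6\,\mathrm{tow}(j-1)\le12\,\mathrm{tow}(j-1).$$

Hence $n\le\log^*l_0$. Let $K_i$ be the field with $2^{l_i/3}\ge l_{i-1}^2$ elements. We read a word $w$ as a polynomial with coefficients $0$ and $1$.

**A. Shortening the words.** In round $i=1,\dots,n$ the *leader* is side 1 for odd $i$ and side 2 for even $i$. The other side is the *follower*.

* The follower draws $t\in K_i$, and then enters a guess of $s$.
* The leader enters a guess of $t$, and then draws $s\in K_i$.

Each side replaces its word $w$ by $(t,s,w(s))$, using its own versions of $t$ and $s$. After round $n$ the words are padded to length $q$.

**B. The lottery.** Each side draws a bit and then enters a guess of the other side's bit. There are $D=2^q+4$ *labels*, numbered $1,\dots,D$. They are the words of length $q$ and the pairs in $\{1,2\}\times\{0,1\}$.

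Side $i$ *marks* the labels $(i,\text{its bit})$ and $(3-i,\,1-\text{its guess})$. In addition, side 1 marks its final word, and side 2 marks every word except its final word.

Finally each side draws a label $I$ and a sign $\xi=\pm1$, and is absorbed with prize

$$\frac{2I-1+e\xi}{2D},\qquad e=\begin{cases}0&\text{if the side has marked }I,\\1&\text{otherwise.}\end{cases}$$

A run of consecutive entries, together with the run of draws that follows it, makes up one play. Thus the leader of round $i$, in a single play, guesses the $s$ of round $i-1$ and the $t$ of round $i$, and draws the $s$ of round $i$ and the $t$ of round $i+1$. Each side makes at most $n/2+3$ plays. The initial word of a side is fixed before the first of them.

In the next two lemmas the two arms may belong to a larger bandit. Both carry out the whole procedure, and their initial words $w_1,w_2$ may depend on the course of play.

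**LEMMA 4.1.** *Under any strategy, the probability that $w_1\ne w_2$ but the final words agree is at most $2/q$.*

Proof. On this event, some round $i$ turns different words into equal ones. Consider the play in which the leader of round $i$ draws $s$.

If the follower has not yet drawn $t$, the leader's guess is right with probability $1/|K_i|$. If the follower has drawn $t$, both old words are fixed before $s$ is drawn. Two different words then have the same value at $s$ with probability at most $l_{i-1}/|K_i|$.

So round $i$ contributes at most $1/l_{i-1}$, and the sum over the rounds is at most $2/q$. ■

**LEMMA 4.2.** *Let $\gamma=1/(8D^3)$. There is a constant $v_0$, depending only on $q$, such that under any strategy the prizes $\rho_1,\rho_2$ satisfy*

$$E\max(\rho_1,\rho_2)\le v_0-\gamma\big(P(w_1\ne w_2)-2/q\big).\tag{4.1}$$

*If both sides stand at the start of the procedure with equal words, the payoff $v_0$ can be attained. The prize of a side has mean $1/2$, whether or not the other side is present.*

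Proof. A larger label never gives a smaller prize. Hence

$$\begin{aligned}2D\max(\rho_1,\rho_2)={}&2\max(I_1,I_2)-1+\chi_{I_1>I_2}e_1\xi_1+\chi_{I_1<I_2}e_2\xi_2\\&+\tfrac12\chi_{I_1=I_2}\big[e_1\xi_1+e_2\xi_2-e_1e_2\xi_1\xi_2+1-(1-e_1)(1-e_2)\big].\end{aligned}$$

Reversing $\xi_i$ does not change $e_i$, $I_1$ or $I_2$. So the terms with one sign have mean zero, and $E\rho_i=1/2$. Reversing the sign that is drawn later changes neither $e_1$, $e_2$ nor the order of the two lotteries. So the term with both signs also has mean zero.

Let $\mathcal C=\{I_1=I_2,\ e_1=e_2=0\}$. We obtain

$$E\max(\rho_1,\rho_2)=v_0-\frac{P(\mathcal C)}{4D},\qquad v_0=\frac{2E\max(I_1,I_2)-1}{2D}+\frac1{4D^2}.\tag{4.2}$$

If the initial words agree, the player can alternate between the sides so that every guess is correct. The marked sets are then disjoint, and $P(\mathcal C)=0$.

For (4.1), condition on the history just before the first lottery is drawn, including the guess entered in that play. Say that this lottery belongs to side $i$. There are two cases.

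* The other side has not drawn its bit. With probability $1/2$ that bit will differ from the guess, and then both sides mark $(3-i,\,1-\text{guess})$.
* The other side has drawn its bit. Both final words are then fixed. If they differ, both sides mark the final word of side 1.

In each case, independently, both $I_1$ and $I_2$ equal the label in question with probability $D^{-2}$. Therefore

$$P(\mathcal C)\ge\frac{P(\text{the final words differ})}{2D^2}.$$

Lemma 4.1 and (4.2) now give (4.1). ■

**THEOREM 4.1.** *There is $\varepsilon_1>0$ such that for every $H\ge4$ there is a bandit with two arms of depth at most $H$ with the following property. No strategy that uses only a set of at most $\mathrm{tow}(2H-8)$ control functions on the second arm is $\varepsilon_1$-optimal for $J$.*

Proof. Take $q=128$ and $l_0=\mathrm{tow}(2H-8)$. The first arm draws a word of length $l_0$ and then acts as side 1. The second arm enters a word of length $l_0$ and then acts as side 2. The depth is at most $1+n/2+3\le H$. By copying the drawn word the player attains $v_0$.

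With at most $l_0\le2^{l_0-1}$ control functions, the entered word lies in a fixed set containing at most half of all words. Then $P(w_1\ne w_2)\ge1/2$. By (4.1) the payoff is less than $v_0-\gamma/4$, and we take $\varepsilon_1=\gamma/4$. ■

For fixed $\varepsilon\le\varepsilon_1$, Theorems 3.1(c) and 4.1 show that the number $r$ of control functions needed in the worst case satisfies

$$2H-8<\log^*r\le2H+\log^*H+O(1).$$

## 5. Lower bound for the computation time

The exponential time hypothesis (ETH) states that 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\alpha\nu})$, for some $\alpha>0$. We use two known results.

* ETH excludes time $2^{o(\nu)}$ for formulas with $\nu$ clauses [13].
* There are constants $\Delta$ and $\delta>0$ and a polynomial algorithm with the following property. It maps a 3-CNF formula with $\nu$ clauses to a 3-CNF formula $\Phi$ with $M\le\nu(\log\nu)^{O(1)}$ clauses, each variable occurring in at most $\Delta$ clauses. If the first formula is satisfiable, so is $\Phi$. Otherwise every assignment violates at least $\delta M$ clauses of $\Phi$. This is Dinur's PCP theorem of quasilinear size [6], combined with the reduction to bounded occurrence in [16].

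We turn $\Phi$ into a game on blocks of about $\sqrt M$ variables, as in [1]. Let $R=\lceil\sqrt{3M}\rceil$, and divide the variables into $R$ *groups* of at most $R$ variables each. A clause shares a group with fewer than $3\Delta R$ other clauses. Greedy colouring therefore divides the clauses into $3\Delta R$ *classes*, such that no two clauses of one class meet the same group. In particular, a class has at most $R$ clauses.

Put $\delta'=\delta/(36\Delta)$, where we may take $\delta$ rational and at most $1$. Fix an integer $q\ge\max(128,8/\delta')$, take $\gamma$ and $v_0$ from Lemma 4.2, and put $p=\gamma\delta'/4$. The bandit has arms $0,1,\dots,R$.

**Arm $j$, for $1\le j\le R$.**

1. It enters an assignment $b_j$ of group $j$ and draws $z_j\in\{1,\dots,q\}$.
2. It enters a guess $\hat z_0$ and tosses a coin with success probability $p/R$.

On failure it is absorbed with prize $0$. On success it acts as side 2, with the word $(j,b_j,z_j,\hat z_0)$.

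**Arm 0.**

1. It enters guesses $\hat z_1,\dots,\hat z_R$ and draws a class $x$.
2. It enters an assignment $a$ of the variables of class $x$ that satisfies all clauses of the class, and draws $z_0\in\{1,\dots,q\}$.
3. It enters a group $j$ and an assignment $b$ of that group.

It then acts as side 1. Its word is $(j,b,\hat z_j,z_0)$ if $a$ and $b$ agree on their common variables. Otherwise it is a special word that side 2 never holds.

The words are encoded injectively by $l_0=O(R)$ bits. The numbers of states and controls are $2^{O(R)}$. So the tables have length $L=2^{O(R)}$ and can be written in time $2^{O(R)}$. For large $M$ we have $L\ge q^R\ge l_0$, and the depth is at most $\frac12\log^*L+6$.

Let $\pi_0$ and $\pi_1$ be the probabilities that no coin succeeds and that exactly one coin succeeds. Then $\pi_1\ge p/2$ and $1-\pi_0-\pi_1\le p^2/2$. Put $V^*=\pi_0/2+\pi_1v_0$.

**LEMMA 5.1.** *If $\Phi$ is satisfiable, the optimal payoff is at least $V^*$. If every assignment violates at least $\delta M$ clauses, it is at most $V^*-p^2/2$.*

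Proof. Suppose that $\Phi$ is satisfiable. Make the first plays of arms $1,\dots,R$, then the first two plays of arm 0, and then toss all the coins. Enter parts of one satisfying assignment and make all guesses correctly. If only coin $j$ succeeds, enter $(j,b_j)$ in arm 0. The two words then agree, and Lemma 4.2 gives a payoff of at least $V^*$.

For the second assertion, fix a strategy. Let $P_0$ be the law of the play given that all coins fail, and $P_j$ its law given that only coin $j$ succeeds. Realize both plays with the same draws. They coincide until coin $j$ is tossed.

Let $\mathcal E_j$ be the event that both of the following hold:

* the first play of arm $j$ precedes the first play of arm 0;
* the second play of arm 0 precedes the second play of arm $j$.

This event is decided before coin $j$ is tossed, so it is the same in both plays. On $\mathcal E_j$ the values of $x$, $a$ and $b_j$ are also the same in both plays.

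Off $\mathcal E_j$, one of the guesses $\hat z_j$, $\hat z_0$ is entered before the corresponding value is drawn. Equality of the words requires both guesses to be right, and requires $a$ to agree with $b_j$. Hence

$$P_j(w_1=w_2)\le P_0(\mathcal E_j,\ a\text{ agrees with }b_j)+2/q.\tag{5.1}$$

Under $P_0$, condition on the history before the first play of arm 0. Extend the values $b_j$ entered so far to an assignment of all variables. The class $x$ is still uniform, so on average it contains at least $\delta M/(3\Delta R)$ violated clauses.

Whatever $a$ is entered, each violated clause of the class gives a group on which $a$ disagrees with this assignment. Different clauses give different groups. For such a group $j$, the event on the right of (5.1) fails. Since $R^2\le12M$, we obtain

$$\frac1R\sum_{j=1}^RP_j(w_1\ne w_2)\ge\frac{\delta M}{3\Delta R^2}-\frac2q\ge\delta'-\frac2q.$$

Apply (4.1) under each $P_j$. As $\gamma(\delta'-4/q)\ge2p$, the payoff is at most

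$$\frac{\pi_0}2+\pi_1(v_0-2p)+\frac{p^2}2\le V^*-\frac{p^2}2.\qquad ■$$

**THEOREM 5.1.** *Assume ETH. There is $\varepsilon_2>0$ such that, for every $0<\tau<1$, no algorithm running in time $L^{O((\log L)^{1-\tau})}$ computes the optimal value of $J$ within $\varepsilon_2$ for all bandits of depth at most $\frac12\log^*L+6$.*

Proof. Take $\varepsilon_2=p^2/5$. By Lemma 5.1, such an algorithm decides the satisfiability of the original formula in time $2^{O(R^{2-\tau})}+\nu^{O(1)}$. Since $R^2\le\nu(\log\nu)^{O(1)}$, this is $2^{o(\nu)}$. ■

Remark 5.1. Theorems 4.1 and 5.1 apply to $J_f$ by taking $f=0$. In both constructions the discounted cost of a play is at least one minus its largest prize. Moreover, the optimal discounted cost exceeds the optimal average cost by at most $(1-\beta)NH$. So both theorems also hold for $J_\beta$, with $\varepsilon_i/2$ in place of $\varepsilon_i$, when $\beta$ is part of the instance and $1-\beta=\varepsilon_i/(2NH)$.

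**COROLLARY 5.1.** *Fix $0<\varepsilon\le\varepsilon_2/2$ and a criterion in* (1.2), *with $\beta$ or $f$ part of the input. Consider the problem of computing $\lambda$ within $\varepsilon$ for bandits of depth at most $\theta\log^*L$. For $\theta<1/2$ it can be solved in polynomial time. For $\theta>1/2$ it cannot, unless ETH fails.*

Proof. If $\theta<1/2$ and $L$ is large, then $2H+\log^*(H/\varepsilon)+C<\log^*L$. So $T<L$ in Theorem 3.1. If $\theta>1/2$ and $L$ is large, then $\frac12\log^*L+6\le\theta\log^*L$, and Theorem 5.1 and Remark 5.1 apply. ■

## References

[1] S. Aaronson, R. Impagliazzo and D. Moshkovitz, *AM with multiple Merlins*, in: Proc. 29th IEEE Conference on Computational Complexity, 2014, 44–55.

[2] H. Beyhaghi and L. Cai, *Pandora's problem with nonobligatory inspection: optimal structure and a PTAS*, in: Proc. 55th ACM STOC, 2023; arXiv:2212.01524.

[3] R. Bowers, E. Lindgren and B. Waggoner, *Combinatorial Markov search*, arXiv:2502.08976.

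[4] S. Chawla, D. Christou and T. Dang, *Commitment gap via correlation gap*, arXiv:2508.20246.

[5] S. Chawla, D. Christou, A. Harlev and Z. Scully, *Combinatorial selection with costly information*, arXiv:2412.03860.

[6] I. Dinur, *The PCP theorem by gap amplification*, J. ACM 54 (2007), no. 3, art. 12.

[7] E. Drabik, *On nearly selfoptimizing strategies for multiarmed bandit problems with controlled arms*, Appl. Math. (Warsaw) 23 (1996), 449–473.

[8] Hu Fu, Jiawei Li and Daogao Liu, *Pandora box problem with nonobligatory inspection: hardness and approximation scheme*, in: Proc. 55th ACM STOC, 2023; arXiv:2207.09545.

[9] Hao Fu, Jian Li and Pan Xu, *A PTAS for a class of stochastic dynamic programs*, in: Proc. 45th ICALP, 2018; arXiv:1805.07742.

[10] P. Gemmell and M. Naor, *Codes for interactive authentication*, in: CRYPTO '93, Lecture Notes in Comput. Sci. 773, Springer, 1994, 355–367.

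[11] J. C. Gittins, *Multi-armed Bandit Allocation Indices*, Wiley, 1989.

[12] K. D. Glazebrook, *On a sufficient condition for superprocesses due to Whittle*, J. Appl. Probab. 19 (1982), 99–110.

[13] R. Impagliazzo, R. Paturi and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci. 63 (2001), 512–530.

[14] J. Li and W. Yuan, *Stochastic combinatorial optimization via Poisson approximation*, in: Proc. 45th ACM STOC, 2013, 971–980.

[15] M. Naor, G. Segev and A. Smith, *Tight bounds for unconditional authentication protocols in the manual channel and shared key models*, IEEE Trans. Inform. Theory 54 (2008), 2408–2425.

[16] C. H. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, J. Comput. System Sci. 43 (1991), 425–440.

[17] P. Whittle, *Multi-armed bandits and the Gittins index*, J. Roy. Statist. Soc. Ser. B 42 (1980), 143–149.
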